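# Optimal error bounds for learning from redundancy without hand-labeled data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The URNS model explains how repetition in a corpus can substitute for hand-labeled examples. Downey, Etzioni and Soderland showed that its parameters can be estimated consistently. They deduced that sufficiently separated concept classes are PAC-learnable from unlabeled data when the number of labels and the redundancy are both large.

How accurate can a learner be when redundancy is limited?

We show that at every fixed level of redundancy, a class of VC dimension $d$ can be learned to an error approaching $\beta$, the error of a classifier that is told the exact frequency of each label. With $u$ labels and generic overlapping frequency distributions, the optimal error exceeds $\beta$ by a term of exact order $(\ln\ln(u/d)/\ln(u/d))^2$. We also determine how this term falls as redundancy grows. It follows that $\epsilon$-separable classes are guaranteed to be learnable precisely when $\epsilon>2\beta$. The parameters of the urn can be estimated at the optimal rate $u^{-1/2}$. Our learner needs neither conditional independence given the class nor access to labels that were never extracted.

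*Keywords:* Information extraction; Unsupervised; PAC learning; Poisson mixtures

## 1. Introduction

An Unsupervised Information Extraction system must decide which of its extractions are correct without seeing any hand-labeled examples. The URNS model of Downey, Etzioni and Soderland [5] bases this decision on repetition. Each candidate extraction, or *label*, has a hidden frequency. The frequencies of correct labels follow one Zipfian law, those of errors follow another, and the system observes how often each label is drawn.

The main theoretical result of [5] has two parts. First, the parameters of the two laws can be estimated consistently from the counts [5, Theorem 8]. Second, a concept class whose members are sufficiently far apart is PAC-learnable from unlabeled data [5, Proposition 11]. Neither part gives a rate. Moreover, the proof of the second part lets the redundancy grow until each count reveals its label's frequency.

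Most extractions, however, are seen only a few times. A count of two or three says little about the underlying frequency, and any classifier based on that count alone pays for the uncertainty. Must a learner that pools many labels pay for it as well?

This paper shows that it need not, and determines how many labels are required.

### 1.1. The limits of learning from redundancy

Let $u$ be the number of labels, $n$ the redundancy, and $d$ the VC dimension of the concept class. Let $\beta$ be the least error of a classifier based on a label's exact frequency, and $\beta_n>\beta$ the least error of one based on its count. Our contributions are the following.

**Parameters.** All parameters, including $u$, can be estimated to relative accuracy $O(u^{-1/2})$ from the non-zero counts (Theorem 4). The monotonicity assumption of [5] is not needed.

**Classification.** The minimax error tends to $\beta$ for every fixed $n$. Table 1 gives the exact order of the excess (Theorems 3 and 8). By comparison, feeding the count classifier to Blanc's optimal learner for corrupted labels [1] guarantees error $\beta_n+o(1)$. The difference can be as large as possible: $\beta_n$ can be arbitrarily close to $1/2$ while $\beta=0$.

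**PAC learnability.** For every fixed $n$, an $\epsilon$-separable class is learnable if $\gamma=\epsilon-2\beta$ is positive. This threshold is sharp, and the logarithm of the worst-case sample complexity grows as $\gamma^{-1/2}\ln(1/\gamma)$ (Corollary 10).

**Table 1.** Order of the minimax error minus $\beta$, where $\ell=\ln(u/d)$ and $1\le n\le (u/d)^{1/11}$. The two cases are those of Definition 1.

| | $n\le\ell$ | $n\ge\ell$ |
|---|---|---|
| Crossing case | $\ln^2(e\ell/n)/\ell^2$ | $1/(n\ell)$ |
| Edge case | $\ln^2(e\ell/n)/\ell^2$ | $1/(n^{1/2}\ell^{3/2})$ |

### 1.2. Paper outline

Section 2 sets out the model. Section 3 contains the results and their proofs, followed by a discussion of related work. Section 4 lists open questions, and Section 5 concludes.

## 2. The URNS model

We use the model in the form in which it appears in the proof of [5, Theorem 8]: the frequencies have a fixed density with eight parameters [5, Eqs. (23)–(24)]. For $S$ equal to the target set $C$ or the error set $E$, let

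$$g_S(\lambda)=L_S\,\lambda^{-1-1/z_S}\quad\text{for }a_S\le\lambda\le b_S,$$

and let $g_S$ vanish elsewhere. Write $\theta$ for the parameter vector and $g=g_C+g_E$. Let $\mathcal O\subset(0,\infty)^8$ be the open set on which

$$a_C<b_C,\qquad a_E<b_E,\qquad a_E<a_C,\qquad b_E<b_C,\qquad b_E\ne a_C .$$

The third and fourth conditions correspond to assumptions ZC3 and ZC4 of [5]. The last excludes a case in which the parameters may be unidentifiable, since two adjacent pieces of one power law can be divided anywhere.

In place of the known bounds in ZC3–ZC5, we fix a known compact set $\Theta\subset\mathcal O$ of vectors with $\int g=1$. All their supports lie in some interval $[a,b]$ with $a>0$.

Each label has features $X\in\mathcal X$ and is correct when $c(X)=1$. The target $c$ belongs to a known class $\mathcal C$, which satisfies the usual measurability conditions. Our assumptions are:

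- **U1** The $u$ labels are independent copies of $(X,\lambda,K)$. For some $\theta\in\Theta$, the frequency $\lambda$ has sub-density $g_C$ on the event $c(X)=1$ and sub-density $g_E$ on the event $c(X)=0$.
- **U2** Given $(X,\lambda)$, the count $K$ is Poisson with mean $n\lambda$, where the *redundancy* $n\ge1$ is known.
- **U3** The learner sees $(X,K)$ only for labels with $K\ge1$. It is told neither $u$ nor $\theta$.

Thus $n$ is proportional to the number of draws per label. Any fixed positive redundancy is covered by rescaling $\lambda$. Assumption U2 says that the features belong to the label before the draws are made. The features and the frequency may be arbitrarily dependent, even given the class. An *instance* is a target together with a law satisfying U1 and U2.

### 2.1. Error levels

A hypothesis $h:\mathcal X\to[0,1]$ predicts 1 with probability $h(X)$, so $error(h)=\mathbf E|h(X)-c(X)|$. With $\pi_k(y)=e^{-y}y^k/k!$, put

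$$\beta=\int\min(g_C,g_E),\qquad \beta_n=\sum_{k\ge0}\min_{S\in\{C,E\}}\int\pi_k(n\lambda)g_S(\lambda)\,d\lambda .$$

The quantity $\beta$ is at most the area of the confusion region [5, Definition 10], with equality when a single frequency threshold is optimal.

Since $\pi_k>0$ and $g_C-g_E$ takes both signs, $\beta_n>\beta$ for every $n$. For example, if the supports are disjoint and the classes have equal mass, then $\beta=0$, while the term $k=0$ gives $\beta_n\ge e^{-nb_C}/2$.

Let $I=[a_C,b_E]$ be the overlap of the supports, which may be empty. Define

$$p(\lambda)=L_C\lambda^{-1-1/z_C}-L_E\lambda^{-1-1/z_E},$$

so that $p=g_C-g_E$ on $I$. Unless $p$ vanishes identically, it has at most one positive zero, and that zero is simple.

**Definition 1.** Suppose $a_C<b_E$. We are in the **crossing case** if $p(a_C)<0<p(b_E)$, and in the **edge case** if $p(a_C)>0$ or $p(b_E)<0$.

These cases cover all overlapping supports except those for which $p$ vanishes exactly at an endpoint of $I$.

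### 2.2. Scales

For $\ell\ge1$, which will play the role of $\ln(u/d)$, define

$$v=\max(1,\ell/n),\qquad D=\frac{\ell}{\ln(ev)},\qquad w=\min\big(1,\sqrt{\ell/n}\big),$$

$$\rho=\begin{cases}w^2/D^2&\text{in the crossing case,}\\ w/D^2&\text{otherwise.}\end{cases}$$

This $\rho$ is the quantity in Table 1. Informally, the counts let us estimate polynomials in $\lambda$ of degree about $D$ on windows of width about $w$. We will use

$$nw^2=\ell/v,\qquad \ell/\ln(e\ell)\le D\le\ell,\qquad \rho\ge w^2/D^2\ge 1/(n\ell^2).\tag{1}$$

Constants implied by $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\theta$ and $\Theta$ unless stated otherwise. We always assume $\ell\ge\ell_0$, a sufficiently large constant of the same kind.

## 3. Theoretical results

We address four questions:

1. What error is unavoidable, even when the parameters are known?
2. How quickly can the parameters be learned?
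3. Can a learner that does not know the parameters match the lower bound?
4. Exactly when is PAC learnability guaranteed?

### 3.1. A lower bound with known parameters

We first find a population of correct labels and a population of errors whose counts are almost indistinguishable. Taking $\min(g_C,g_E)$ for both gives mass $\beta$. An oscillating perturbation gives more.

**Lemma 2.** *In the crossing and edge cases, there are functions $0\le\mu\le g_C$ and $0\le\nu\le g_E$ with $\int\mu=\int\nu=\beta+G$, where $G\gtrsim\rho$ and*

$$\zeta:=\sum_{k\ge0}\Big|\int\pi_k(n\lambda)\big(\mu(\lambda)-\nu(\lambda)\big)\,d\lambda\Big|\le Ge^{-3\ell}.$$

**Proof.** Let $N$ be the least even integer with $N-1\ge16D$. Let $\sigma(x)=\operatorname{sign}\sin(N\arccos x)$ on $[-1,1]$, extended by zero. Then

$$\int x^j\sigma(x)\,dx=0\quad(0\le j\le N-2),\qquad \Big|\int\sigma(x)\operatorname{sign}(x)\,dx\Big|=2\tan\frac{\pi}{2N}.\tag{2}$$

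For the first identity, substitute $x=\cos\phi$. The function $\cos^j\phi\,\sin\phi$ is a sine polynomial of degree below $N$, while the sine series of $\operatorname{sign}\sin N\phi$ contains only multiples of $N$. For the second, $\sigma$ is odd and

$$\int_0^1\sigma=\sum_{j=0}^{N/2-1}(-1)^j\Big(\cos\frac{j\pi}N-\cos\frac{(j+1)\pi}N\Big)=\pm\tan\frac\pi{2N}.$$

Let $W=\kappa_0w$, for a small constant $\kappa_0$ with $\kappa_0^2\le a_E$. For a center $t$, an amplitude $\eta$ and a sign to be chosen, put

$$f(\lambda)=\pm\eta\,\sigma\Big(\frac{\lambda-t}{W}\Big),\qquad \mu=\min(g_C,\,g_E+f),\qquad \nu=\mu-f=\min(g_C-f,\,g_E).$$

By (2), $\int\mu=\int\nu$. Call this value $\beta+G$.

*Crossing case.* Let $t$ be the zero of $p$. Then $|p(\lambda)|\ge\kappa_1|\lambda-t|$ on $I$ for a constant $\kappa_1>0$. Take $\kappa_0$ small enough that the window $[t-W,t+W]$ lies in $I$, and set $\eta=\kappa_1W/(4N)$. For large $\ell$, both $\mu$ and $\nu$ are non-negative.

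By (2) we can choose the sign so that $\int f\operatorname{sign}p\ge\pi\eta W/N$. Where $|p|\ge\eta$ we have $|p|-|p-f|=f\operatorname{sign}p$. The rest of the window has length at most $2\eta/\kappa_1$, and there the two sides differ by at most $2\eta$. Using $2\min(x,y)=x+y-|x-y|$ and $\int f=0$, we get

$$G=\frac12\int_{t-W}^{t+W}\big(|p|-|p-f|\big)\ge\frac{\pi\eta W}{2N}-\frac{2\eta^2}{\kappa_1}\ge\frac{\eta W}{N}\gtrsim\frac{w^2}{D^2}.$$

*Edge case.* Suppose $p(a_C)>0$, and take $t=a_C+W\cos(\pi/N)$. The part of the window to the left of $a_C$ is then a single interval on which $f$ is constant. Its length is $W(1-\cos(\pi/N))\ge2W/N^2$. Choose the sign so that $f=-\eta$ there.

Take $\kappa_0$ and $\eta$ to be constants so small that $g_E\ge\eta$ on the window and $p\ge\eta$ on its part to the right of $a_C$. On the left part, $\mu=0$ and $\nu=\eta$. On the right part, $\mu=g_E+f\ge0$ and $\nu=g_E=\min(g_C,g_E)$. Hence

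$$G\ge2\eta W/N^2\gtrsim w/D^2 .$$

If instead $p(b_E)<0$, take $t=b_E-W\cos(\pi/N)$, choose the sign so that $f=\eta$ on the part of the window to the right of $b_E$, and exchange the roles of $\mu$ and $\nu$.

*The counts.* In both cases $\|f\|_1=2\eta W\le2N^2G$. We apply the Cauchy–Schwarz inequality with weights $\pi_k(nt)$, together with the identity

$$\sum_k\frac{\pi_k(n\lambda)\pi_k(n\lambda')}{\pi_k(nt)}=e^{n(\lambda-t)(\lambda'-t)/t}.$$

Put $y=\ell/v\ge nW^2/t$. By (2),

$$\zeta^2\le\sum_{j\ge0}\frac{(n/t)^j}{j!}\Big(\int(\lambda-t)^jf\Big)^2\le\|f\|_1^2\sum_{j\ge N-1}\frac{y^j}{j!}.$$

Since $\ln(ev)\le(2/e)\sqrt{ev}$, we have

$$\frac{N-1}{ey}\ge\frac{16v}{e\ln(ev)}\ge\sqrt{ev}.$$

The last sum is therefore at most $(ey/(N-1))^{N-1}\le(ev)^{-8D}=e^{-8\ell}$. Thus $\zeta\le2N^2Ge^{-4\ell}\le Ge^{-3\ell}$. □

**Theorem 3.** *In the crossing and edge cases, there is a constant $\kappa>0$ with the following property. Let $\mathcal C$ be any class of VC dimension $d\ge4$, and let $u\le de^\ell$. Then every learner has expected error at least $\beta+\kappa\rho$ on some instance with parameter $\theta$. This holds even if the learner knows $\theta$, sees the labels with count zero, and sees the count of the label it must classify.*

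**Proof.** Let $q=\lfloor d/2\rfloor-1\ge d/5$. Take shattered points $x_C,x_E$ and $x_j^+,x_j^-$ for $1\le j\le q$. Each sign vector $(s_1,\dots,s_q)$ defines an instance as follows.

| Point | $x_C$ | $x_E$ | $x_j^{s_j}$ | $x_j^{-s_j}$ |
|---|---|---|---|---|
| Value of $c$ | 1 | 0 | 1 | 0 |
| Sub-density of $\lambda$ | $g_C-\mu$ | $g_E-\nu$ | $\mu/q$ | $\nu/q$ |

Put $M=\beta+G$. In every instance, the test label falls in pair $j$ with probability $2M/q$. Condition on this event.

Flipping $s_j$ reverses the correct answer. In total variation, it changes the law of the training data by at most $u\zeta/q$, and the law of the test pair $(X,K)$ by $\zeta/(2M)$. The conditional error, averaged over $s_j$, is therefore at least

$$\tfrac12\big(1-u\zeta/q-\zeta/(2M)\big).$$

Summing over $j$ and averaging over all signs gives an expected error of at least

$$M-(u/q+1)\zeta\ge\beta+G-6e^{-2\ell}G\ge\beta+G/2.\qquad\square$$

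In the edge case, fixing $\ell=\ell_0$ gives $\beta_n-\beta\gtrsim n^{-1/2}$. The nearly $1/n$ convergence asserted in [5, Theorem 7] therefore cannot hold for these parameters.

The construction also shows why U2 is needed. If features could depend on the realized count, we could place on the paired points two populations of mass $\beta_n$ with identical count distributions. No learner could then improve on $\beta_n$.

### 3.2. Estimating the parameters

The following theorem gives a finite-sample form of [5, Theorem 8]. The estimator uses 28 statistics, to which unextracted labels contribute nothing.

**Theorem 4.** *There is an estimator $(\hat u,\hat\theta)$, with $\hat\theta\in\Theta$, such that for all $n,u\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\hat\theta-\theta\|_\infty+|\hat u/u-1|\lesssim\sqrt{\ln(2/\delta)/u}.$$

*The implied constant depends only on $\Theta$.*

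**Proof.** Define a smooth map $M:\mathcal O\to\mathbb R^{28}$ by

$$M_j(\theta)=\int(1-e^{-j\lambda/28})\,g(\lambda)\,d\lambda,\qquad 1\le j\le 28.$$

With $y=e^{-\lambda/28}$, the functions $1-y^j$ span the space $\mathcal V=\{(1-y)Q(y):\deg Q\le27\}$. So $\mathcal V$ contains a function having any prescribed set of at most 27 zeros in $(0,\infty)$, counted with multiplicity, and no other zeros there.

We also use a consequence of Rolle's theorem [11]. A non-zero function $\sum_iQ_i(\ln\lambda)\lambda^{s_i}$, with polynomials $Q_i$ and distinct real $s_i$, has fewer than $\sum_i(1+\deg Q_i)$ positive zeros.

*$M$ is injective.* Suppose $M(\theta)=M(\theta')$, with densities $g$ and $g'$. The eight endpoints delimit at most seven intervals. On each, $g-g'$ combines at most four powers, so it vanishes identically or has at most three zeros. Hence $g-g'$ changes sign at most $7\cdot3+6=27$ times.

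Choose $\psi\in\mathcal V$ with finitely many zeros and with $\psi\,(g-g')\ge0$ almost everywhere. Since $\int\psi\,(g-g')=0$, we get $g=g'$ almost everywhere. The upward jumps of $g$ are at $a_E<a_C$, and the downward jumps are at $b_E<b_C$. Also $g=g_E$ just above $a_E$, and $g=g_C$ just below $b_C$. Thus $\theta=\theta'$.

*The differential of $M$ is injective.* A vector in its kernel gives

$$\sum_{i=1}^4\alpha_i\psi(t_i)+\int\psi\,\dot g=0\quad\text{for all }\psi\in\mathcal V,\qquad \dot g=\sum_S(\alpha_S+\alpha'_S\ln\lambda)\,g_S .$$

Here the $t_i$ are the four endpoints, and the eight coefficients are non-zero multiples of the coordinates of the vector. The function $\dot g$ changes sign at most $3\cdot3+2=11$ times.

Take $\psi$ with a simple zero at each sign change and an additional double zero at each $t_i$. This uses at most 19 zeros and forces $\dot g=0$ almost everywhere. Looking near $a_E$ and $b_C$ gives $\alpha_S=\alpha_S'=0$. Functions $\psi$ vanishing at exactly three of the endpoints then give $\alpha_i=0$.

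It follows that on each compact subset of $\mathcal O$,

$$\|\theta-\theta'\|_\infty\lesssim\|M(\theta)-M(\theta')\|_\infty.\tag{3}$$

Otherwise, a sequence of violating pairs would yield in the limit either two distinct points with the same image or a non-zero kernel vector.

*The estimator.* Let

$$S_j=\sum_i\Big[1-\Big(1-\frac j{28n}\Big)^{K_i}\Big],$$

with $0^0=1$. Each term lies in $[0,1]$, vanishes when $K_i=0$, and has mean $M_j(\theta)$. Choose $\hat u\ge0$ and $\hat\theta\in\Theta$ to minimize $\|S-\hat uM(\hat\theta)\|_\infty$. By Hoeffding's inequality, with probability at least $1-\delta$,

$$\|(\hat u/u)M(\hat\theta)-M(\theta)\|_\infty\le 2\|S/u-M(\theta)\|_\infty\le e_u:=\sqrt{2\ln(56/\delta)/u}.$$

The coordinate $M_1$ is bounded above and away from zero on $\Theta$. If $e_u$ exceeds a small constant, the claim is therefore immediate. Otherwise $\hat u/u$ lies in a fixed compact subinterval of $(0,\infty)$.

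In that case, let $\tilde\theta$ be $\hat\theta$ with both $L_S$ multiplied by $\hat u/u$. Then $M(\tilde\theta)=(\hat u/u)M(\hat\theta)$, and (3) gives $\|\tilde\theta-\theta\|_\infty\lesssim e_u$. The total masses of $\tilde\theta$ and $\theta$ are $\hat u/u$ and 1. Hence $|\hat u/u-1|\lesssim e_u$, and so $\|\hat\theta-\theta\|_\infty\lesssim e_u$. □

The rate is optimal whenever $\Theta$ lets the class proportions vary over an interval. Moving mass $u^{-1/2}$ between the classes changes the law of $(c(X),\lambda,K)$ by $O(1/u)$ in $\chi^2$-divergence, so even hand-labeled data cannot detect the change reliably.

### 3.3. Classification with unknown parameters

The learner does not try to recover individual frequencies. It assigns each label a real-valued score whose *expectation* is nearly a chosen function $\Phi(\lambda)$, and fits a hypothesis to the scores. The error will be controlled by the hinge loss

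$$R(\Phi)=\int(1-\Phi)_+\,g_C+\int\Phi_+\,g_E .$$

This loss does not penalize values above 1 on correct labels, or values below 0 on errors. That freedom is what gives the optimal rate in the edge case.

#### 3.3.1. Estimating functions of the frequency

Assign each extraction of a label uniformly at random to one of three groups. Given $(X,\lambda)$, the group sizes $K^{(0)},K^{(1)},K^{(2)}$ are independent Poisson variables with mean $n\lambda/3$.

Let $\Lambda=\max(72,b+1)$. Call a function $\Phi$ on $[0,\Lambda]$ *estimable* if some function $Z$ of $(K^{(1)},K^{(2)})$ satisfies

$$\big|\mathbf E[Z\mid\lambda]-\Phi(\lambda)\big|\lesssim e^{-\ell},\qquad \mathbf E[Z^2\mid\lambda]\lesssim e^{\ell/60}\qquad(0\le\lambda\le\Lambda).\tag{4}$$

The constants 0 and 1 are estimable. So is a signed sum of a bounded number of estimable functions.

**Lemma 5.** *For each $t\in[0,\Lambda]$ there are estimable functions $F_t$, $H_t^-$ and $H_t^+$ such that:*

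1. *$0\le F_t\le1$, and $|F_t(\lambda)-\mathbf 1[\lambda\ge t]|\lesssim(1+D|\lambda-t|/w)^{-3}$;*
2. *$H_t^-\ge0$, $H_t^-\ge1$ on $[0,t)$, and $\int_t^\Lambda H_t^-\lesssim w/D^2$;*
3. *$H_t^+\ge0$, $H_t^+\ge1$ on $(t,\Lambda]$, and $\int_0^t H_t^+\lesssim w/D^2$.*

**Proof.** Put $k=\lfloor D/420\rfloor\ge1$, $W=\Lambda w$, $x=(\lambda-t)/W$ and $\bar x=\max(1,|x|)$. Let $P$ be a polynomial of degree at most $k$, with $|P|\le1$ on $[0,1]$ or on $[-1,0]$. Let $J$ be the indicator of a half-line with endpoint 0. We first show that some function

$$q(\lambda)P(x)+(1-q(\lambda))J(x),\qquad 0\le q\le1,\qquad q=0\text{ when }|x|>1,\tag{5}$$

is estimable.

*An unbiased estimator of $P(x)$.* Let $Q$ be a polynomial in the mean $y$ of a Poisson variable $K'$. Replacing each power $y^i$ by $K'(K'-1)\cdots(K'-i+1)$ gives an unbiased estimator $\hat Q$, and

$$\mathbf E\hat Q^2=\sum_j\frac{y^j}{j!}\,Q^{(j)}(y)^2 .$$

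This follows by comparing coefficients in $\mathbf E[(1+r)^{K'}(1+r')^{K'}]=e^{(r+r'+rr')y}$. Apply it with $K'=K^{(2)}$ and $y=n\lambda/3$ to obtain an unbiased estimator $\hat P$ of $P(x)$. By (1),

$$y\,(dx/dy)^2=3\lambda/(nW^2)\le v/\ell.$$

The coefficients of $P$ in the Chebyshev basis $T_j(\pm2x-1)$ are at most 2 in absolute value. The absolute monomial coefficients of $T_j(\pm 2x-1)$ sum to $T_j(3)\le6^j$, so those of $P$ sum to at most $15^k$. Hence $|P^{(j)}(x)|\le(15\bar x)^kk!/(k-j)!$, and

$$\mathbf E\hat P^2\le(15\bar x)^{2k}\sum_j\binom kj\Big(\frac{kv}\ell\Big)^j\le(450v)^k\,\bar x^{2k}\le e^{\ell/60}\,\bar x^{2k}.\tag{6}$$

The last step uses $\ln(450v)\le7\ln(ev)$.

*Localization.* If $n\le\ell$, then $W=\Lambda$ and $|x|\le1$. Take $Z=\hat P$ and $q=1$.

If $n>\ell$, let $\tilde x=(3K^{(1)}/n-t)/W$. Take $Z=\hat P$ when $|\tilde x|\le1/2$, and $Z=J(\tilde x)$ otherwise. Let $q=\Pr(|\tilde x|\le1/2)$ when $|x|\le1$, and $q=0$ otherwise.

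A Poisson variable with mean $y$ deviates from it by at least $s$ with probability at most $2e^{-s^2/(2(y+s))}$. Since $nW^2=\Lambda^2\ell$ and $\lambda+W\bar x/2\le3\Lambda/2$, this gives

$$\Pr\big(|\tilde x-x|\ge\bar x/2\big)\le2e^{-\Lambda\ell\bar x^2/36}\le2e^{-2\ell\bar x^2}.\tag{7}$$

The event in (7) occurs whenever the second branch is used and $J(\tilde x)\ne J(x)$. It also occurs whenever the first branch is used and $|x|>1$.

Now $\tilde x$ and $\hat P$ are independent, $P(x)^2\le\mathbf E\hat P^2$, and $\bar x^{2k}\le e^{\ell\bar x^2/420}$. By (6) and (7), the mean of $Z$ differs from (5) by at most

$$2e^{-2\ell\bar x^2}(1+|P(x)|)\le4e^{-\ell},$$

and $\mathbf EZ^2\le1+2e^{\ell/60}$. So (5) is estimable.

*The function $F_t$.* Let $r=\lfloor k/2\rfloor+1\gtrsim D$. Convolve $\mathbf 1[\cos\phi\ge0]$ with the Jackson kernel, the probability density on $[-\pi,\pi]$ proportional to $(\sin(r\phi/2)/\sin(\phi/2))^4$. The result is $P(\cos\phi)$, where $\deg P\le2(r-1)\le k$ and $0\le P\le1$ on $[-1,1]$.

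The kernel is $O(r(1+r|\phi|)^{-4})$, and $|\arccos x-\pi/2|\ge|x|$. Thus $|P(x)-\mathbf 1[x\ge0]|\lesssim(1+r|x|)^{-3}$ on $[-1,1]$. Use (5) with $J=\mathbf 1[x\ge0]$.

*The functions $H_t^\pm$.* With $P_j$ the Legendre polynomials, take

$$P(x)=\Big(\frac1{r^2}\sum_{j<r}(2j+1)P_j(1-2x)\Big)^2 .$$

Since $|P_j|\le1$ on $[-1,1]$ and $P_j\ge1$ on $[1,\infty)$, we have $P\le1$ on $[0,1]$ and $P\ge1$ for $x\le0$. Orthogonality gives $\int_0^1P=r^{-2}$. Using (5) with $J=\mathbf 1[x<0]$ gives $H_t^-$. Replacing $x$ by $-x$ in $P$ and $J$ gives $H_t^+$. □

#### 3.3.2. Choosing the score

From now on, let $\Delta=e^{-\ell/10}$.

**Lemma 6.** *From each $\hat\theta\in\Theta$ one can construct an estimable $\Phi$ such that, if $\|\hat\theta-\theta\|_\infty\le\Delta$, then $R(\Phi)\le\beta+O(\rho+\Delta)$.*

**Proof.** Let $\hat p$ be the function $p$ computed from $\hat\theta$, so that $|p-\hat p|\lesssim\Delta$ on $[a,b]$.

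If $\hat p$ does not change sign on $[a,b]$, let $F=1$ when $\hat p\ge0$ throughout, and $F=0$ otherwise. If it changes sign at $t$, let $F=F_t$ for a change from negative to positive, and $F=1-F_t$ for the reverse. On $I$,

$$(1-F)g_C+Fg_E-\min(g_C,g_E)=(1-F)\,p_++F\,(-p)_+ .$$

Replacing $p$ by $\hat p$ on the right costs $O(\Delta)$. What remains is zero if there is no sign change, and is otherwise $O\big(|\lambda-t|(1+D|\lambda-t|/w)^{-3}\big)$. Integrating,

$$\int_I\big[(1-F)g_C+Fg_E\big]\le\beta+O(w^2/D^2+\Delta).\tag{8}$$

It remains to control the loss outside $I$. Let $\xi=\sqrt{w/D}$.

*Case 1: $\hat p$ changes from negative to positive at a point $t$ with $\hat a_C+\xi\le t\le\hat b_E-\xi$.* Take $\Phi=F$. Outside $I$, errors have $\lambda<a_C\le t-\xi+\Delta$, and correct labels have $\lambda>b_E\ge t+\xi-\Delta$. Their loss is at most a constant times

$$\Delta+\int_\xi^\infty\Big(\frac w{Dy}\Big)^3dy\le\Delta+\frac{w^2}{D^2}.$$

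With (8), this proves the claim in Case 1. If $\theta$ is in the crossing case, Case 1 always applies for large $\ell$, because $\Delta$ and $\xi$ tend to zero uniformly in $n$.

*Case 2: otherwise.* By the last observation, $\rho=w/D^2$ here. Put

$$t_1=\hat a_C-\Delta\in[a_C-2\Delta,\,a_C],\qquad t_2=\hat b_E+\Delta\in[b_E,\,b_E+2\Delta],$$

and take $\Phi=F-H_{t_1}^-+H_{t_2}^+$. By Lemma 5,

$$(1-\Phi)_+\le(1-F)\mathbf 1[\lambda\le t_2]+H_{t_1}^-,\qquad \Phi_+\le F\,\mathbf 1[\lambda\ge t_1]+H_{t_2}^+ .$$

The density $g_C$ vanishes below $t_1$, and $g_E$ vanishes above $t_2$. The terms $H^\pm$ therefore contribute $O(w/D^2)$ to $R(\Phi)$. The other terms contribute at most the left side of (8) plus $O(\Delta)$. □

#### 3.3.3. From scores to a classifier

Unextracted labels are invisible, so the visible ones must be reweighted. Put $B=e^{\ell/7}$.

**Lemma 7.** *For each estimable $\Phi$ there are functions $V,Y$ of $(K^{(0)},K^{(1)},K^{(2)})$, taking values in $[-B,B]$ and vanishing when $K=0$, such that*

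$$\mathbf E[V\mid X,\lambda]=\omega(\lambda)+O(\Delta),\qquad \mathbf E[Y\mid X,\lambda]=\omega(\lambda)\Phi(\lambda)+O(\Delta),$$

*where $0\le\omega\le1$ and $1-\omega\lesssim\rho$ on $[a,b]$.*

**Proof.** Let $r=6\ln\ell/(an)$ and $V_0=1-(-r)^{K^{(0)}}$. This vanishes when $K=0$, and its mean is $\omega(\lambda)=1-e^{-(1+r)n\lambda/3}$. By (1),

$$1-\omega\le e^{-na/3}\ell^{-2}\lesssim\rho.$$

Also $\mathbf E\,r^{2K^{(0)}}\le e^{r^2nb/3}\le e^{O(\ln^2\ell)}$, so $\mathbf E[V_0^2\mid\lambda]\lesssim e^{\ell/60}$.

Take $Z$ as in (4). It is independent of $V_0$ given $(X,\lambda)$. So $V_0Z$ has conditional mean $\omega\Phi+O(e^{-\ell})$ and conditional second moment $O(e^{\ell/30})$. Let $V$ and $Y$ be $V_0$ and $V_0Z$ clipped to $[-B,B]$. Clipping changes each conditional mean by $O(e^{\ell/30}/B)=O(\Delta)$. □

We can now state the main result. It covers every $\theta\in\Theta$, including disjoint supports.

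**Theorem 8.** *There is a learner, given $n$, $\ell$, $\Theta$ and $\mathcal C$, with the following property. Suppose $\mathcal C$ has VC dimension at most $d$, where $d\ge1$, and $u\ge de^\ell$. Then, with probability at least $1-e^{-d\ell}$, the learner returns a hypothesis $h$ and a concept $\hat c\in\mathcal C$ with*

$$error(h)\le\beta+O(\rho+e^{-\ell/10}),\qquad error(\hat c)\le2\beta+O(\rho+e^{-\ell/10}).$$

**Proof.** Fix a $\Delta/2$-net in $\Theta$ of size $O(\Delta^{-8})\le e^\ell$. Let $m\le u$ be the number of observed labels, and let $\eta=1/\lceil B/\Delta\rceil$. The learner proceeds as follows:

1. Round the estimate of Theorem 4 to the nearest net point $\hat\theta$. Construct $\Phi$ by Lemma 6, and $(V_i,Y_i)$ for each observed label by Lemma 7.
2. Start with $h=0$. While some $c'\in\mathcal C$ satisfies
$$\sum_is(X_i)\big(V_ih(X_i)-Y_i\big)>\Delta m,\qquad\text{where }s=\operatorname{sign}(h-c'),$$
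replace $h$ by $h-\eta s$. Here $\operatorname{sign}0=0$.
3. Return $h$, together with a concept $\hat c\in\mathcal C$ minimizing $\sum_iV_i\,|h(X_i)-\hat c(X_i)|$.

Unobserved labels have $V_i=Y_i=0$, so each sum may be read as running over all $u$ labels. Theorem 4 with $\delta=e^{-2d\ell}$ shows that $\|\hat\theta-\theta\|_\infty\le\Delta$, except with probability $e^{-2d\ell}$.

*Termination.* The values of $h$ remain in $\{0,\eta,\dots,1\}$. The potential

$$\sum_i\big(V_ih(X_i)^2-2Y_ih(X_i)\big)$$

starts at zero and is always at least $-3Bm$. Each update changes it by less than $-2\eta\Delta m+\eta^2Bm\le-\eta\Delta m$. There are therefore at most $T=\lceil6B^2/\Delta^2\rceil$ updates, and none if $m=0$.

*Generalization.* Fix a net point, and consider the functions

$$s(X)\big(Vh(X)-Y\big)\qquad\text{and}\qquad V\,|h(X)-c'(X)|.$$

Here $c'\in\mathcal C$, $s=\operatorname{sign}(h-c')$, and $h$ results from any sequence of at most $T$ updates. Each such function is bounded by $2B$ and is determined by a list of at most $T+1$ concepts. By Sauer's lemma, the family has at most $\Pi=2(eu/d)^{d(T+2)}$ restrictions to any $u$ points.

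We use the standard bound from symmetrization and Massart's lemma [13, Chapter 3]. With probability at least $1-\delta$, all empirical means in such a family are within $O\big(B\sqrt{\ln(2\Pi/\delta)/u}\big)$ of their expectations. For $\delta=e^{-3d\ell}$ and $u\ge de^\ell$, this deviation is

$$O\big(B^2\Delta^{-1}\sqrt\ell\,e^{-\ell/2}\big)=O\big(\sqrt\ell\,e^{-4\ell/35}\big)=O(\Delta).$$

A union bound covers all net points. Including the estimation step, the failure probability is at most $2e^{-2d\ell}\le e^{-d\ell}$.

*The error of $h$.* Apply the stopping condition with $c'=c$, and let $s=\operatorname{sign}(h-c)$. Generalization and Lemma 7 give

$$\mathbf E\big[\omega\,s\,(h-\Phi)\big]\le O(\Delta).$$

We have $s\in\{-1,0\}$ where $c=1$, and $s\in\{0,1\}$ where $c=0$. Hence, pointwise,

$$|h-c|=s(h-\Phi)+s(\Phi-c)\le s(h-\Phi)+c\,(1-\Phi)_++(1-c)\,\Phi_+ .$$

Multiplying by $\omega\in[0,1]$ and taking expectations gives $\mathbf E[\omega|h-c|]\le R(\Phi)+O(\Delta)$. The first bound follows from Lemma 6 and $1-\omega\lesssim\rho$.

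*The error of $\hat c$.* The choice of $\hat c$, generalization and Lemma 7 give

$$\mathbf E|h-\hat c|\le\mathbf E|h-c|+O(\rho+\Delta).$$

The triangle inequality completes the proof. □

The searches over $\mathcal C$ in steps 2 and 3 are weighted empirical risk minimization problems. The learner needs no other access to the class.

**Corollary 9.** *In the crossing and edge cases, let $\mathcal C$ have VC dimension $d\ge4$, let $\ell=\ln(u/d)\ge\ell_0$, and let $1\le n\le(u/d)^{1/11}$. Then, whether or not $\theta$ is known,*

$$\inf_{\text{learners}}\ \sup_{\text{instances with parameter }\theta}\ \mathbf E[error(h)]-\beta\ \asymp\ \rho .$$

**Proof.** Combine Theorems 3 and 8. By (1), $\rho\ge e^{-\ell/11}/\ell^2$, which absorbs both $e^{-\ell/10}$ and the failure probability. □

In particular, the excess error at fixed redundancy has order $(\ln\ln(u/d)/\ln(u/d))^2$.

### 3.4. The threshold for PAC learnability

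Following [5, Definition 9], a class is *$\epsilon$-separable* if any two of its concepts disagree with probability greater than $\epsilon$.

Proposition 11 of [5] is printed with the condition that the confusion region have area below $1-\epsilon/2$. The last step of its proof needs area below $\epsilon/2$, and we compare with that reading, which implies $\epsilon>2\beta$. Part (b) below shows that the printed condition does not suffice. We also make finite VC dimension explicit, since separability alone does not bound the sample size even with labeled data.

**Corollary 10.** *Let $\epsilon\in(0,1)$ and $\gamma=\epsilon-2\beta$.*

*(a) Suppose $\gamma>0$, and $\mathcal C$ is $\epsilon$-separable with VC dimension $d\ge1$. For every $n\ge1$, the target can be identified exactly with probability at least $1-\delta$, provided that*

$$u\ge\big(d+\ln(1/\delta)\big)\exp\big(A\,\gamma^{-1/2}\ln(2/\gamma)\big),$$

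*where $A$ is a constant.*

*(b) In the crossing and edge cases, fix $n$. There is a class of two concepts with the following property. Suppose a learner using $u$ labels attains error at most $\beta$, with probability above $2/3$, on every instance with parameter $\theta$ for which the class is $\epsilon$-separable. Then $\gamma>0$. Moreover, for sufficiently small $\gamma$,*

$$\ln u\gtrsim\gamma^{-1/2}\ln(1/\gamma),$$

*with constants that may also depend on $n$.*

**Proof.** (a) Apply Theorem 8 with $\lceil d+\ln(1/\delta)\rceil$ in place of $d$, and with $\ell=A'\gamma^{-1/2}\ln(2/\gamma)$. By (1), $\rho\le\ln^2(e\ell)/\ell^2$. For a large enough constant $A'$, we obtain $error(\hat c)\le2\beta+\gamma=\epsilon$. Separability forces $\hat c=c$.

(b) Put $\ell=\max(\ell_0,\ln u)$. Take the two instances in the proof of Theorem 3 with $q=1$, and let the class consist of their two targets. The law of $X$ is the same in both instances, and the targets disagree with probability $2(\beta+G)$. No hypothesis has error at most $\beta$ for both.

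The laws of the training data differ in total variation by at most $u\zeta\le e^{-2\ell}<1/3$. So the learner fails with probability at least $1/3$ on one of the two instances.

The class therefore cannot be $\epsilon$-separable on these instances, which means that $\gamma\ge2G\gtrsim\rho>0$. For fixed $n$ we have $\rho\asymp(\ln\ell/\ell)^2$. Solving for $\ell$ gives the stated bound. □

### 3.5. Related work

The closest work is [5], whose model and separability criterion we use. Downey and Etzioni [4] obtain PAC learning from a monotonic feature that is conditionally independent of the other features given the class. We make no such assumption. Fréchet bounds for weak supervision [12] address the related task of evaluating a classifier when the dependence is unknown.

For labels corrupted at rate $\eta$, Bshouty, Eiron and Kushilevitz [2] established the barrier $2\eta$ for deterministic hypotheses. Blanc [1] attains the optimal error $\eta+o(1)$ with randomized hypotheses, and relates this to multiaccuracy. The paired points in Theorem 3 follow the pattern of such lower bounds. Step 2 of our learner is a multiaccuracy iteration [8], and its analysis extends Blanc's connection to signed weights and real-valued scores. Those results alone lead to $\beta_n$. The passage to $\beta$, and the matching rates, come from the Poisson structure of the counts.

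Several of our tools are classical. Counting sign changes is a standard way to show that finitely many moments determine a function [11,15]. The Jackson kernel, the Legendre kernel and the function $\sigma$ come from approximation theory [3]. The weight $V_0$ is that of Good and Toulmin [7]. Unbiased correction of label noise appears in [14].

Splitting Poisson counts, estimating a local polynomial without bias, and matching moments for a lower bound follow Jiao et al. [10] and Wu and Yang [16]. The resolution $w/D$ also governs the estimation of Poisson mixing densities, both at fixed exposure [9] and at growing exposure [6]. Those papers estimate a density or a functional. Here the mixing density is learned at the parametric rate, and the difficulty lies in its unknown dependence on the features.

## 4. Future work

Our constants depend on the parameter set and have not been optimized, and we have not tested the learner on extraction data. Making this dependence explicit would allow the range of frequencies to grow with the number of labels, as it does in a rank-frequency Zipf law.

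The upper and lower bounds match for $n\le(u/d)^{1/11}$ in the crossing and edge cases. We have not determined the exact rate for larger $n$, for disjoint supports, or when $p$ vanishes at an endpoint of the overlap. The leading constants are also open, as is the extension to multiple urns.

## 5. Conclusions

This paper determined how accurately concepts can be learned from extraction counts in the single-urn Zipfian model. The parameters can be estimated at the rate $u^{-1/2}$ from extracted labels alone. At any fixed redundancy, a learner can approach the error available from exact frequencies, and for generic overlapping distributions we found the optimal rate of approach. For these distributions, separation greater than $2\beta$ is the exact condition that guarantees PAC learnability without hand-labeled data.
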